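# A Short Proof of Asymptotic Normality for Tensor Regression with Latent Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The TensorQIF estimator of Chen et al. (2022) fits a tensor regression to longitudinal data by minimizing a quadratic inference function plus a latent group penalty. Their main theorem states that the estimator is consistent and asymptotically normal. We derive both conclusions from one inequality, which compares the objective at the estimator with its value at one explicit point. The key step is to apply the Pythagorean theorem to an exact secant matrix of the score, so that no remainder depending on the estimator has to be bounded. The proof uses no first-order condition, no second derivative, no derivative of the weight matrix, and no preliminary rate for the estimator. The only limit theorems for averages that it assumes are the ordinary law of large numbers and central limit theorem.

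**Keywords** *asymptotic normality; longitudinal data; quadratic inference function; secant matrix*

## 1 Introduction

Neuroimaging and other longitudinal studies often record a whole array of measurements on each subject at each visit. A regression model for such data has a tensor of coefficients, and it must allow for dependence among the responses of a subject. Generalized estimating equations (Liang and Zeger, 1986) describe this dependence by a working correlation matrix. The quadratic inference function (QIF) of Qu et al. (2000) instead combines several scores, weighted by the inverse of their sample second moment matrix. Chen et al. (2018, 2022) added a penalty that selects slices of the coefficient tensor along each mode. The resulting method is called TensorQIF.

Two features complicate its large-sample theory. The penalty is not differentiable, and the weight matrix depends on the parameter. The latter makes QIF a continuously updated generalized method of moments (Hansen, 1982; Hansen et al., 1996), whose objective is in general nonconvex even for linear scores (Moreira et al., 2026).

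One family of existing proofs expands a first-order condition. This is quick when the weight does not depend on the parameter (Newey and McFadden, 1994, Theorem 3.2). For QIF, Pilla and Loader (2005) and Chen et al. (2022) differentiate both the score and the inverse weight matrix twice. Newey and Smith (2004) avoid these derivatives through a saddle-point problem, at the price of controlling an auxiliary multiplier and the largest individual score.

A second family compares values of the objective. The argument of Pakes and Pollard (1989, Section 3) is the simplest earlier one that we know, and it is the closest to ours. It establishes consistency and then a root-$m$ rate, where $m$ is the sample size. The rate permits replacing the score by its tangent approximation, after which the estimator is compared with the minimizer of a linear least squares problem. Two further lemmas carry the results over to parameter-dependent weights.

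In this paper we prove Theorem 1 of Chen et al. (2022) with neither a first-order condition nor a rate step. We write the score at the estimator exactly in terms of a secant matrix and project onto the column space of that random matrix. The estimation error then disappears from the orthogonal component, whatever its size.

The other ingredients are known. The comparison point and the use of orthogonality come from Pakes and Pollard (1989). That consistency needs only an upper bound on the second moment matrix appears there and in Newey and Smith (2004). Our local law of large numbers and covering argument follow Wald (1949). The secant matrix is Carathéodory's form of the derivative (Acosta and Delgado, 1994), a relative of the mean value matrix in first-order proofs.

## 2 Method

We recall the estimator and write it in a form suited to the proof.

**Notations.** A tensor $\mathcal W\in\mathbb R^{d_1\times\cdots\times d_K}$ is identified with $\mathbf w=\mathrm{vect}(\mathcal W)\in\mathbb R^N$, where $N=\prod_k d_k$. Its $j$-th slice along mode $k$ is $\mathcal W^{(j)}_{(k)}$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $\mathbf H$ of full column rank, put $\mathbf H^+=(\mathbf H^\top\mathbf H)^{-1}\mathbf H^\top$. Then $\mathbf H^+\mathbf H=\mathbf I$, and $\mathbf H\mathbf H^+$ is the orthogonal projection onto the column space of $\mathbf H$. We abbreviate "with probability approaching one" to w.p.a.1.

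### 2.1 The Quadratic Inference Function

Let $Z_i$ collect the covariates and responses of subject $i$, for $1\le i\le m$. The extended score $\mathbf g(Z_i,\mathbf w)$ stacks the vectors

$$
(\mathbf D^{(i)})^\top(\mathbf A^{(i)})^{-1/2}\mathbf M_j(\mathbf A^{(i)})^{-1/2}(\mathbf y^{(i)}-\boldsymbol\mu^{(i)}),\qquad 1\le j\le d.
$$

Here $\boldsymbol\mu^{(i)}$ is the modeled mean of the response vector $\mathbf y^{(i)}$, $\mathbf D^{(i)}$ is its Jacobian in $\mathbf w$, $\mathbf A^{(i)}$ is the diagonal matrix of modeled variances, and the $\mathbf M_j$ are fixed matrices. This particular form plays no role below. Define

$$
\mathbf g_m(\mathbf w)=\frac1m\sum_{i=1}^m\mathbf g(Z_i,\mathbf w),\qquad
\mathbf C_m(\mathbf w)=\frac1m\sum_{i=1}^m\mathbf g(Z_i,\mathbf w)\mathbf g(Z_i,\mathbf w)^\top,
$$

and $Q_m=m\,\mathbf g_m^\top\mathbf C_m^{-1}\mathbf g_m$. The function $Q_m$ is unchanged when $\mathbf g$ is multiplied by a fixed invertible matrix, and

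$$
m\|\mathbf g_m(\mathbf w)\|^2\le\|\mathbf C_m(\mathbf w)\|\,Q_m(\mathbf w).\tag{1}
$$

Where $\mathbf C_m$ is singular, one may either exclude the point or use a generalized inverse, as in Pilla and Loader (2005). Both properties survive in the second case. Indeed, every null vector of $\mathbf C_m$ is orthogonal to $\mathbf g_m$, so $\mathbf g_m=\mathbf C_m\mathbf a$ and $Q_m=m\,\mathbf a^\top\mathbf C_m\mathbf a$ for some $\mathbf a$.

### 2.2 The Latent Penalty

Fix constants $\lambda_k\ge0$. For $\Phi=(\mathcal W_1,\dots,\mathcal W_K)$ in $\Omega=\Omega_1\times\cdots\times\Omega_K$, let

$$
R(\Phi)=\sum_{k=1}^K\lambda_k\sum_{j=1}^{d_k}\|(\mathcal W_k)^{(j)}_{(k)}\|_F .
$$

The TensorQIF estimator $\hat{\mathbf w}_m$ is the sum of the components of any measurable minimizer of $Q_m(\sum_k\mathcal W_k)+R(\Phi)$ over the compact set $\Omega$. It therefore minimizes $Q_m+p$ over the compact set $\Theta=\Omega_1+\cdots+\Omega_K$, where

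$$
p(\mathbf w)=\min\Big\{R(\Phi):\Phi\in\Omega,\ \sum_k\mathcal W_k=\mathcal W\Big\}.
$$

## 3 Asymptotic Analysis

We work under the following conditions. They are those of Chen et al. (2022), except that the third is weaker (see Remark 1).

1. The equation $\mathbb E[\mathbf g(Z,\mathbf w)]=\mathbf 0$ has exactly one solution $\mathbf w^*$ in $\Theta$.
2. The $Z_i$ are i.i.d. and $\Omega$ is compact.
3. Some decomposition $\Phi^*=(\mathcal W_1^*,\dots,\mathcal W_K^*)\in\Omega$ of $\mathbf w^*$ with $R(\Phi^*)=p(\mathbf w^*)$ has $\mathcal W_1^*$ in the interior of $\Omega_1$.
4. At every $\mathbf w\in\Theta$, the score $\mathbf g(Z,\cdot)$ is differentiable, $\|\mathbf g\mathbf g^\top\|_F\le b_1(Z)$, and $\|\nabla_{\mathbf w}\mathbf g\|_F\le b_2(Z)$, where $b_1$ and $b_2$ are integrable.

Put $\mathbf C_0=\mathbb E[\mathbf g(Z,\mathbf w^*)\mathbf g(Z,\mathbf w^*)^\top]$ and $\mathbf J_0=\mathbb E[\nabla_{\mathbf w}\mathbf g(Z,\mathbf w^*)]$. As the limiting covariance in the original statement presupposes, $\mathbf C_0$ is invertible and $\mathbf J_0$ has full column rank.

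Three elementary lemmas turn these conditions into statements about continuity.

**Lemma 1.** *Let $f(Z,\cdot)$ be a vector- or matrix-valued function that is continuous on $U\subset\mathbb R^N$ and bounded in norm by an integrable function of $Z$. Let $f_m$ be its sample average and let $\mathbf a\in U$. For each $\varepsilon>0$ there is a neighborhood $V$ of $\mathbf a$ in $U$ such that*

$$
\sup_{\mathbf w\in V}\|f_m(\mathbf w)-\mathbb E[f(Z,\mathbf a)]\|<\varepsilon\quad\text{w.p.a.1.}\tag{2}
$$

*In particular, $f_m(\mathbf w_m)\xrightarrow{p}\mathbb E[f(Z,\mathbf a)]$ whenever $\mathbf w_m\in U$ w.p.a.1 and $\mathbf w_m\xrightarrow{p}\mathbf a$.*

**Lemma 2.** *The point $\mathbf w^*$ is interior to $\Theta$. The function $p$ is bounded on $\Theta$ and continuous at $\mathbf w^*$.*

**Lemma 3.** *If $\mathbf w_m\xrightarrow{p}\mathbf w^*$, then $\mathbf C_m(\mathbf w_m)\xrightarrow{p}\mathbf C_0$, and there are random matrices $\mathbf H_m\xrightarrow{p}\mathbf J_0$ such that, w.p.a.1,*

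$$
\mathbf g_m(\mathbf w_m)=\mathbf g_m(\mathbf w^*)+\mathbf H_m(\mathbf w_m-\mathbf w^*).\tag{3}
$$

We call $\mathbf H_m$ a secant matrix. The main result is the following.

**Theorem 1** (Chen et al., 2022, Theorem 1)**.** *Under the conditions above, as $m\to\infty$,*

$$
\hat{\mathbf w}_m\to\mathbf w^*\quad\text{in probability},\tag{4}
$$

$$
\sqrt m\,(\hat{\mathbf w}_m-\mathbf w^*)\to\mathcal N\big(\mathbf 0,(\mathbf J_0^\top\mathbf C_0^{-1}\mathbf J_0)^{-1}\big)\quad\text{in distribution}.\tag{5}
$$

The Appendix proves the three lemmas and the theorem.

**Remark 1.** Chen et al. (2022) assume that $\mathcal W^*$ has a unique decomposition, with every component interior. This implies condition 3, because a unique decomposition has the least penalty. The weakening is useful: for $K\ge2$, an interior decomposition is never unique, since a small tensor can be moved from one component to another. Condition 3, by contrast, holds whenever $\lambda_1>0$ and the $\Omega_k$ contain sufficiently large balls about the origin, since

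$$
\lambda_1\|\mathcal W_1^*\|_F\le R(\Phi^*)\le R(\mathcal W^*,0,\dots,0).
$$

One may also read their "interior" relative to the affine hulls of the $\Omega_k$. These hulls must sum to $\mathbb R^N$ for the nonsingular limit (5) to be possible. That reading is covered as well: in the proof of Lemma 2, replace $(\mathbf h,0,\dots,0)$ by a splitting of $\mathbf h$, linear in $\mathbf h$, into directions parallel to the hulls. Condition 3 is used nowhere else.

## 4 Comparison with Existing Proofs

Table 1 lists the steps in the three closest earlier arguments and in ours. Newey and Smith (2004) and Pakes and Pollard (1989) study unpenalized estimators, so their arguments would also need a treatment of $p$ to give Theorem 1.

Table 1: Steps used to prove consistency and asymptotic normality.

| Step | Chen et al. | Newey and Smith | Pakes and Pollard | This paper |
|---|---|---|---|---|
| First-order condition | yes | yes | no | no |
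| Second derivatives of $\mathbf g$ and $\mathbf C_m^{-1}$ | yes | no | no | no |
| Auxiliary multiplier and bound on the largest score | no | yes | no | no |
| Preliminary root-$m$ rate for the estimator | no | no | yes | no |
| Transfer from a fixed to a varying weight | no | no | yes | no |
| Uniform control of sample averages | cited | cited | hypothesis, to be verified | proved in Lemma 1 |

The saving over Pakes and Pollard (1989) arises as follows. Let $\mathbf u=\sqrt m(\hat{\mathbf w}_m-\mathbf w^*)$, $\boldsymbol\xi=\sqrt m\,\mathbf g_m(\mathbf w^*)$ and $\mathbf r=\sqrt m\,\mathbf g_m(\hat{\mathbf w}_m)$. A tangent expansion reads $\mathbf r=\boldsymbol\xi+\mathbf J_0\mathbf u+\mathbf e$ with $\|\mathbf e\|=o_p(1+\|\mathbf u\|)$, and $\mathbf e$ can be discarded only after $\mathbf u$ has been bounded. The secant identity $\mathbf r=\boldsymbol\xi+\mathbf H_m\mathbf u$ gives instead

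$$
(\mathbf I-\mathbf H_m\mathbf H_m^+)\,\mathbf r=(\mathbf I-\mathbf H_m\mathbf H_m^+)\,\boldsymbol\xi
$$

exactly, with no bound on $\mathbf u$.

**Remark 2.** Pakes and Pollard (1989) allow nonsmooth scores, but the saving does not come from our smoothness assumption. Given only the tangent expansion above, put $\boldsymbol\eta=\mathbf e/(1+\|\mathbf u\|)=o_p(1)$. With the convention $\mathbf 0/0=\mathbf 0$,

$$
\mathbf r=(\boldsymbol\xi+\boldsymbol\eta)+\big(\mathbf J_0+\boldsymbol\eta\,\mathbf u^\top/\|\mathbf u\|\big)\mathbf u .
$$

This is again a secant identity, and the last step of our proof applies with $\boldsymbol\xi+\boldsymbol\eta$ in place of $\boldsymbol\xi$.

## 5 Conclusion

Consistency and asymptotic normality of TensorQIF follow from a single upper bound on the length of the score at the estimator. The bound is $O_p(1)$, which gives consistency. Consistency in turn shows that one orthogonal component of the score uses up the whole bound, so the other component tends to zero, which gives the normal limit. The tensor structure enters only through Lemma 2. The same proof therefore applies to any fixed bounded penalty that is continuous at an interior true parameter.

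## Appendix

*Proof of Lemma 1.* Let $V_\delta=\{\mathbf w\in U:\|\mathbf w-\mathbf a\|<\delta\}$ and $\omega_\delta(Z)=\sup_{\mathbf w\in V_\delta}\|f(Z,\mathbf w)-f(Z,\mathbf a)\|$. By continuity, $\omega_\delta$ is measurable and tends to zero with $\delta$. Dominated convergence gives a $\delta$ with $\mathbb E[\omega_\delta]<\varepsilon$. For $V=V_\delta$, the supremum in (2) is at most

$$
\frac1m\sum_{i=1}^m\omega_\delta(Z_i)+\|f_m(\mathbf a)-\mathbb E[f(Z,\mathbf a)]\|,
$$

which converges to $\mathbb E[\omega_\delta]$ by the law of large numbers. □

*Proof of Lemma 2.* We have $0\le p\le\max_\Omega R$. For small $\mathbf h$, the tuple $\Phi^*+(\mathbf h,0,\dots,0)$ lies in $\Omega$ and sums to $\mathbf w^*+\mathbf h$. Hence $\mathbf w^*$ is interior to $\Theta$, and $\limsup_{\mathbf w\to\mathbf w^*}p(\mathbf w)\le R(\Phi^*)=p(\mathbf w^*)$.

Conversely, by compactness, optimal decompositions of any sequence tending to $\mathbf w^*$ have a subsequence converging to a decomposition of $\mathbf w^*$. As $R$ is continuous, $\liminf_{\mathbf w\to\mathbf w^*}p(\mathbf w)\ge p(\mathbf w^*)$. □

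*Proof of Lemma 3.* The first claim is Lemma 1 with $f=\mathbf g\mathbf g^\top$. For the second, use the convention $\mathbf 0/0=\mathbf 0$ and set

$$
f(Z,\mathbf w)=\frac{\mathbf g(Z,\mathbf w)-\mathbf g(Z,\mathbf w^*)-\nabla_{\mathbf w}\mathbf g(Z,\mathbf w^*)(\mathbf w-\mathbf w^*)}{\|\mathbf w-\mathbf w^*\|}.
$$

On a ball in $\Theta$ centered at $\mathbf w^*$, this function is continuous by differentiability, and it is bounded by $2b_2(Z)$ by the mean value inequality. Lemma 1 gives $f_m(\mathbf w_m)\xrightarrow{p}\mathbf 0$. The matrix

$$
\mathbf H_m=\nabla_{\mathbf w}\mathbf g_m(\mathbf w^*)+f_m(\mathbf w_m)\frac{(\mathbf w_m-\mathbf w^*)^\top}{\|\mathbf w_m-\mathbf w^*\|}
$$

satisfies (3), and it converges in probability to $\mathbf J_0$ by the law of large numbers. □

*Proof of Theorem 1.* Replacing $\mathbf g$ by $\mathbf C_0^{-1/2}\mathbf g$ preserves the conditions, the estimator and the covariance in (5). We may therefore assume $\mathbf C_0=\mathbf I$. Suppressing the index $m$, write

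$$
\boldsymbol\xi=\sqrt m\,\mathbf g_m(\mathbf w^*),\qquad
\mathbf r=\sqrt m\,\mathbf g_m(\hat{\mathbf w}),\qquad
\mathbf u=\sqrt m\,(\hat{\mathbf w}-\mathbf w^*).
$$

By the central limit theorem, $\boldsymbol\xi\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I)$, so $\boldsymbol\xi=O_p(1)$. All relations below hold w.p.a.1.

*The inequality.* The point $\tilde{\mathbf w}=\mathbf w^*-\mathbf J_0^+\boldsymbol\xi/\sqrt m$ converges in probability to $\mathbf w^*$. By Lemma 2, it lies in $\Theta$ and $p(\tilde{\mathbf w})=p(\mathbf w^*)+o_p(1)$. By Lemma 3,

$$
\sqrt m\,\mathbf g_m(\tilde{\mathbf w})=(\mathbf I-\mathbf J_0\mathbf J_0^+)\boldsymbol\xi+o_p(1),\qquad \mathbf C_m(\tilde{\mathbf w})\xrightarrow{p}\mathbf I .
$$

Minimality gives $Q_m(\hat{\mathbf w})\le Q_m(\tilde{\mathbf w})+p(\tilde{\mathbf w})-p(\hat{\mathbf w})$. Together with (1), this yields

$$
\|\mathbf r\|^2\le\|\mathbf C_m(\hat{\mathbf w})\|\Big\{\|(\mathbf I-\mathbf J_0\mathbf J_0^+)\boldsymbol\xi\|^2+p(\mathbf w^*)-p(\hat{\mathbf w})+o_p(1)\Big\}.\tag{6}
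$$

*Consistency.* Since $\|\mathbf C_m(\hat{\mathbf w})\|\le m^{-1}\sum_i b_1(Z_i)$ and $p$ is bounded, the right side of (6) is $O_p(1)$. Thus $\mathbf g_m(\hat{\mathbf w})\xrightarrow{p}\mathbf 0$.

Lemma 1 applies to $\mathbf g$, because $\|\mathbf g\|\le b_1^{1/2}$. With condition 1, it shows that each $\mathbf a\ne\mathbf w^*$ in $\Theta$ has a neighborhood throughout which $\|\mathbf g_m\|\ge\frac12\|\mathbb E[\mathbf g(Z,\mathbf a)]\|>0$, w.p.a.1. For any $\varepsilon>0$, finitely many of these neighborhoods cover the compact set $\{\mathbf w\in\Theta:\|\mathbf w-\mathbf w^*\|\ge\varepsilon\}$. Hence $\hat{\mathbf w}$ lies outside this set w.p.a.1, which proves (4).

*Normality.* Lemmas 2 and 3 now apply to $\hat{\mathbf w}$. They give $p(\hat{\mathbf w})\xrightarrow{p}p(\mathbf w^*)$, $\|\mathbf C_m(\hat{\mathbf w})\|\xrightarrow{p}1$, and $\mathbf r=\boldsymbol\xi+\mathbf H\mathbf u$ with $\mathbf H\xrightarrow{p}\mathbf J_0$. In particular, $\mathbf H$ has full column rank and $\mathbf H^+\xrightarrow{p}\mathbf J_0^+$. The two terms of

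$$
\mathbf r=\mathbf H(\mathbf u+\mathbf H^+\boldsymbol\xi)+(\mathbf I-\mathbf H\mathbf H^+)\boldsymbol\xi
$$

are orthogonal, so (6) becomes

$$
\|\mathbf H(\mathbf u+\mathbf H^+\boldsymbol\xi)\|^2
\le\|(\mathbf I-\mathbf J_0\mathbf J_0^+)\boldsymbol\xi\|^2-\|(\mathbf I-\mathbf H\mathbf H^+)\boldsymbol\xi\|^2+o_p(1)=o_p(1).
$$

Multiplying the vector on the left by $\mathbf H^+=O_p(1)$ gives $\mathbf u+\mathbf H^+\boldsymbol\xi=o_p(1)$. Therefore $\mathbf u=-\mathbf J_0^+\boldsymbol\xi+o_p(1)$. Since $\mathbf J_0^+(\mathbf J_0^+)^\top=(\mathbf J_0^\top\mathbf J_0)^{-1}$, Slutsky's lemma proves (5). □
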